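# Online Participation Maximization for New Threads: Random Allocation Is Optimal under Adversarial Logins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the participation maximization problem of Sun et al., a forum shows $B$ of its $m$ threads in each user's sidebar and tries to maximize the expected number of participants. For newly created threads, which all look alike, they suggested that uniformly random allocation is hard to beat. We prove this for online algorithms, which fill each sidebar when its owner logs in.

Our setting has an oblivious adversary who chooses the logins, and a finite horizon of at least two slots with positive visit probabilities after the first. We determine the optimal competitive ratio for all $m$, $B$ and visit probabilities, and random allocation attains it. With at most $n$ logins, no algorithm improves on this ratio by more than $2^{-\Omega(\sqrt{\log n})}$. The bound needs no complexity assumption and holds even if the whole influence network is known in advance.

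This rate is tight in the basic case of two threads, one panel, and first-slot visits that occur exactly through the sidebar. There the optimal ratio is $3/4+2^{-\Theta(\sqrt{\log n})}$, for algorithms that know the forum and $n$ and have unlimited computation.

### Keywords

participation maximization, sidebar, online algorithms, social welfare maximization, lower bounds.

## 1. INTRODUCTION

A post in an online forum can draw further posts, so the choice of which threads to show to which users affects how far a discussion spreads. Sun et al. [13] turned this into an optimization problem. Each user has a sidebar of $B$ panels, a thread shown there is visited with a boosted probability, and the goal is to maximize total participation. They showed that this is an NP-hard case of submodular welfare maximization.

Two remarks in Section 5 of [13] motivate our work. First, the authors favor algorithms that can fill a sidebar at login, before later users appear. Second, when threads are allocated as soon as they are created, all threads have the same utility function. For this case they suggest that random allocation is unlikely to be beaten. Their evidence is a value-oracle lower bound, which, as they point out, does not apply to the explicit functions of a forum.

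We study the two remarks together. An online algorithm appears to have a large advantage over random allocation. It knows whom each user influences, and it can avoid showing the same thread to users with overlapping audiences. We show that this advantage vanishes in the worst case, and for two threads we find how fast.

Our contributions are the following.

*(i)* For new threads, under the assumptions of Section 3, the optimal competitive ratio is an explicit number $\rho$, attained by random allocation (Theorems 1 and 2). With at most $n$ logins the possible improvement is $2^{-\Omega(\sqrt{\log n})}$.

*(ii)* For online welfare maximization with $m$ bidders who share one coverage valuation, the optimal ratio in adversarial order is exactly $1-(1-1/m)^m$. This holds unconditionally for every $m\ge2$ (Corollary 1).

*(iii)* For two threads, one panel, and first-slot visits only through the sidebar, an improvement of $2^{-O(\sqrt{\log n})}$ is always possible with unlimited computation (Theorem 3). So our construction has the right size, up to the constant in the exponent.

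## 2. RELATED WORK

**Identical utility functions.** Vondrák [17] proved that random allocation is a $(1-1/e)$-approximation for identical submodular bidders. For coverage functions this is the Set $k$-Cover problem, where Abrams, Goel and Plotkin [1] analyzed random allocation and its derandomization. Our Theorem 1 is a routine extension of their calculation, and $\rho$ resembles the concavity ratio of Barman, Fawzi and Fermé [2].

The matching limits that we know of are computational. Khot et al. [9] proved NP-hardness beyond $1-1/e$ for identical coverage valuations as the number of bidders grows. Mirrokni, Schapira and Vondrák [12] proved the threshold $1-(1-1/m)^m$ for general submodular functions under polynomially many value queries. Our bound applies to coverage functions, to every fixed $m$, and to online algorithms of unlimited power.

**Online welfare maximization.** The randomized proportional allocation (RPA) of Dobzinski and Schapira [4] has ratio $m/(2m-1)$. Kapralov, Post and Vondrák [7] showed that polynomial-time algorithms cannot beat $1/2$ by a constant unless NP = RP. Udwani [14] studied when non-adaptive algorithms are optimal under stochastic outcomes. Udwani and Wajc [15] gave an information-theoretic bound for known i.i.d. arrivals; we rely on the account in [5], in which each bidder has its own universe. These works allow different valuations for different bidders. A bound below $1-1/e$ must use this freedom, which is absent for new threads.

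**Online constraint satisfaction and coloring.** The closest result in spirit is due to Lalani [10]. It shows that randomized online Max-SAT cannot beat $3/4$ even with full clause information, and gives a tight bound of $1/2$ for a binary problem on edge-colored graphs with vertex arrivals. Our problem has $m$ threads and only one kind of constraint, since every follower rewards variety among its influencers.

We borrow several ideas. Joining independently built pieces by hidden random choices is in the tradition of lower bounds for online coloring [6, 16]. The addresses in our construction shift as in a de Bruijn graph. The size levels in Theorem 3 are a noise-tolerant relative of the doubling argument for coloring bipartite graphs online [11], and the final rounding follows Charikar and Wirth [3].

## 3. USER POSTING MODEL AND ONLINE ALLOCATION

We use the posting model of [13]. A forum has users $\mathcal U$, a virtual user $\tau$, and influence probabilities $w_{u,v}$. Each of the $m$ threads starts with a post by $\tau$ in slot 0. In slot $t\ge1$, each user visits each thread independently with probability $\delta_t$ and reads the unread posts from earlier slots. A post by $u$ makes a reader $v$ post with probability $w_{u,v}$. Only first posts count.

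**New threads.** Sidebars are shown in slot 1, which is the case $s=1$ of [13]. A sidebar holds $B$ distinct threads and raises their visit probability in that slot from $\delta_1$ to $\delta^*$. Throughout, we assume that
$$1\le B<m,\qquad 0\le\delta_1<\delta^*\le1,$$
and that for some $K\ge2$ we have $\delta_2,\dots,\delta_K>0$ and $\delta_t=0$ for $t>K$.

**Logins.** Sun et al. mention online computation and absent users but do not formalize them. We do so as follows. A set $L\subseteq\mathcal U$ of users logs in during slot 1, one at a time. Users outside $L$ make no visit in slot 1, and later slots are unchanged. An *online algorithm* fixes each sidebar at login.

**What the algorithm knows.** It knows the entire forum and a bound $n$ on $|L|$. It may use randomness and unlimited computation. It may also observe the visits and posts of users who have already logged in. The login sequence is fixed in advance but is unknown to it.

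**Competitive ratio.** Let $\mathrm{OPT}(L)$ be the largest expected number of participants, summed over threads, under any fixed allocation to $L$. An algorithm is *$c$-competitive* if its expected participation is at least $c\cdot\mathrm{OPT}(L)$ for every sequence of at most $n$ logins. Let $\mathrm{CR}(n)$ be the supremum of those $c$ for which every forum has a $c$-competitive algorithm.

All logarithms written $\log$ are to base 2.

## 4. THE RATIO OF RANDOM ALLOCATION

The live-edge argument of [8, 13] gives the following form for the utility function.

**Lemma 1.** *Every forum has numbers $b\ge0$ and $w_A\ge0$, for $\emptyset\ne A\subseteq\mathcal U$, with the following property. If $V$ is the set of users who visit a thread in slot 1, then the expected number of participants in that thread is*
$$b+\sum_A w_A\,\mathbf 1[A\cap V\neq\emptyset].$$

Put $p=1-\delta_1$, $q=1-\delta^*$ and $\mu=(1-B/m)p+(B/m)q$. For $d\ge1$ write $dB=km+k'$ with $0\le k'<m$, and define, with $0^0=1$,
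$$R_d=1-\mu^d,\qquad O_d=1-\frac{(m-k')\,p^{d-k}q^{k}+k'\,p^{d-k-1}q^{k+1}}{m}.$$

Consider $d$ logged-in users and a uniformly random thread. Then $R_d$ is the probability that one of them visits the thread under random sidebars. The number $O_d$ is the same probability when their $dB$ panels are spread over the threads as evenly as possible. Let
$$\rho=\min_{d\ge1}\frac{R_d}{O_d}.\tag{1}$$

**Theorem 1.** *Giving each user an independent, uniformly random set of $B$ threads is $\rho$-competitive. If $\delta_1=0$ and $B$ divides $m$, then*
$$\rho=\frac{1-(1-\delta^*B/m)^{m/B}}{\delta^*}.$$

PROOF. (Outline.) Compare the two allocations on each set $A$ of Lemma 1. Appendix A proves the lemma and the theorem. □

## 5. A LOWER BOUND FOR ONLINE ALLOCATION

**Theorem 2.** *Under the assumptions of Section 3, there is a constant $\kappa>0$, depending only on $m,B,\delta_1,\delta^*$, such that for all sufficiently large $n$,*
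$$\rho\le\mathrm{CR}(n)\le\rho+2^{-\kappa\sqrt{\log n}}.$$

The hard forum must meet three requirements.

- Each follower has exactly $d$ logged-in influencers, whose sidebars can usually be spread evenly in hindsight.
- The login times of these influencers look like a random $d$-subset of all times. Otherwise an algorithm could gain by giving different threads to early and late users.
- The followers of a newly arrived user have already been exposed about equally to all threads.

### 5.1 Construction

Let $d$ attain the minimum in (1). Choose an integer $T\ge\max(d,2)$, and set
$$Q=T^5,\qquad h=\lceil(d+1)\log(eT)\rceil,\qquad H=\mathbb Z_Q^{h-1}\times\mathbb Z_m.$$
We identify the threads with $\mathbb Z_m$.

**Layers and seats.** Users log in by layers, in the order $T,T-1,\dots,1$. Each layer has $N=mQ^h$ *seats* $(x,a)$, with an *address* $x\in\mathbb Z_Q^h$ and a *label* $a\in\mathbb Z_m$. We call $x_1$ the *block* of the seat.

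**Wiring.** Put $\beta_t=\min(1,d/t)$. For $1\le t\le T+1$, form a random subset of $\{1,\dots,t-1\}$ by including each $i$ independently with probability $\beta_i$. Let $\lambda_t$ be the law of its largest element, taken to be 0 if the subset is empty.

For each layer $t$ and block $c$, draw a *destination* $\theta_t(c)\sim\lambda_t$ and a uniform *shift* $\Delta_t(c)\in H$, all independently. Write $\omega_t$ for the draws of layer $t$, $\omega_{>t}$ for those of the layers that log in before it, and $\omega$ for all draws.

**Tokens.** A token starts in a layer drawn from $\lambda_{T+1}$, at a uniform seat, with a counter $r=d$. At seat $(x,a)$ of layer $t$ it does the following.

1. With probability $r/\min(t,d)$ it *marks* the seat. If it does, it decreases $r$ by one and replaces $a$ by $a+B$.
2. It moves to layer $\theta_t(x_1)$ and takes the seat $(x',a')$ with
$$(x'_1,\dots,x'_{h-1},a')=(x_2,\dots,x_h,a)+\Delta_t(x_1),$$
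where $x'_h$ is fresh and uniform. It stops on reaching layer 0.

Since $\beta_t=1$ for $t\le d$, the token visits all of the layers $d,\dots,1$. By induction $r\le\min(t,d)$ on arrival at layer $t$, and equality forces a mark. So every token marks exactly $d$ seats, for every wiring.

The private choices of a token are its starting layer and seat and, for each layer, a fresh coordinate and a uniform integer in $\{1,\dots,\min(t,d)\}$. It marks when this integer is at most $r$. All these probabilities are rational. Hence there is a finite multiset $\mathcal E$ of deterministic tokens whose uniform distribution gives this process. What a token does in layer $t$, up to and including step 1, depends on the wiring only through $\omega_{>t}$.

**The forum.** There is a user $u(t,v,\omega_{>t})$ for every layer $t$, every seat $v$, and every possible value of $\omega_{>t}$. Each of them has an edge from $\tau$.

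Each token has its own directed path of $K-2$ relay users, and the last relay points to the token's own $M$ followers. The user $u(t,v,\omega_{>t})$ points to the first relay exactly when the token marks seat $v$ of layer $t$ under $\omega_{>t}$. If $K=2$, this user points directly to the followers. All these edges have weight 1, and all other weights are 0.

**The logins.** The forum is fixed and public. The adversary draws $\omega$, and the users $u(t,v,\omega_{>t})$ log in layer by layer, in a fixed order within each layer. There are $TN$ logins. The forum itself is much larger, since it contains a user for every possible history.

### 5.2 Analysis

Let $\mathrm{cov}$ be the fraction of pairs (token, thread) for which one of the $d$ users in the token's marked seats visits the thread in slot 1.

**Lemma 2.** *There is an allocation, depending on $\omega$, with $\mathbb E[\mathrm{cov}]\ge O_d-1/T$.*

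**Lemma 3.** *Every online algorithm has $\mathbb E[\mathrm{cov}]\le R_d+2d^2/T$.*

PROOF OF THEOREM 2. (Outline.) A typical token visits only $O(d\log T)$ layers, so its route through the blocks is determined by its first address. In hindsight we can therefore undo the label shifts along the route, which gives Lemma 2.

Online, the wiring out of a layer is still hidden while that layer is served. Each seat receives tokens from many independently shifted blocks, so the marked seats behave like independent samples. This gives Lemma 3.

For large $M$, participation is essentially proportional to $\mathrm{cov}$, and $\log(TN)=O(\log^2T)$. Appendix B has the complete proofs. □

**Corollary 1.** *Suppose $m\ge2$ bidders share one coverage valuation, and items arrive in adversarial order, each revealing the set it covers. The optimal randomized competitive ratio is $1-(1-1/m)^m$. The upper bound holds even if every element is promised to lie in exactly $m$ of the arriving sets.*

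PROOF. Take $B=1$, $\delta_1=0$, $\delta^*=1$ and $d=m$, so that $O_m=1$ and $R_m=1-(1-1/m)^m$. Let the items be the logged-in users, each covering the tokens that mark its seat. Apply Lemmas 2 and 3 and let $T\to\infty$. Random allocation attains the ratio, by the calculation in Theorem 1 (see also [1]). □

## 6. THE EXACT RATE FOR TWO THREADS

Polynomially many logins do not suffice for a polynomially small error in Theorem 2, as the next result shows.

**Theorem 3.** *Let $m=2$, $B=1$, $\delta_1=0$ and $\delta^*=1$. Put $J=\lfloor\sqrt{\log n}\rfloor+1$. Every forum has a randomized online algorithm, not necessarily efficient, that is $(3/4+2^{-12J-17})$-competitive on sequences of at most $n$ logins. Together with Theorem 2,*
$$\mathrm{CR}(n)=\frac34+2^{-\Theta(\sqrt{\log n})}.$$

PROOF. (Outline.) By the minimax principle, we may assume that the distribution of login sequences is known. Random allocation already beats $3/4$ unless almost every follower has two influencers whom the optimum separates.

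In that remaining case, consider the users whose optimal thread can be predicted relative to the current user's. If these sets have comparable sizes for the two influencers of a follower, their overlap lets us separate the two. Otherwise the size grows by a factor $2^J$ from the first influencer to the second.

If no strategy has a noticeable advantage, this growth must occur $J$ times in a row with positive probability. That is impossible, since $2^{J^2}>n$. Appendix C has the complete proof. □

## 7. DISCUSSION AND CONCLUSION

### 7.1 Discussion

**Numerical values.** The experiments in [13] use $m=40$, $B=5$ and $\delta^*=0.8$, among other values. For new threads with these parameters and $\delta_1=0$, formula (1) gives $\rho=(1-0.9^8)/0.8\approx0.712$. No rule that fills sidebars at login has a better guarantee over all forums and login sequences. This includes RPA and the TABI heuristic of [13].

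**Scope.** Theorem 2 is a worst-case statement about allocation in slot 1. It does not conflict with the gains observed in [13], where threads already contain posts when they are allocated. It says nothing about offline algorithms or about logins in random order.

**Open questions.** We have matched the rate of Theorem 2 only for the parameters of Theorem 3, and only by an existence argument. The rate for three or more threads is open. So is the question whether an efficient algorithm attains the rate for two.

### 7.2 Conclusion

For new threads, adversarial logins and a finite horizon, random sidebars have the optimal competitive ratio, even against algorithms that know the whole network. In the basic two-thread case, that knowledge is worth exactly $2^{-\Theta(\sqrt{\log n})}$.

## 8. REFERENCES

[1] Z. Abrams, A. Goel, and S. Plotkin. Set k-cover algorithms for energy efficient monitoring in wireless sensor networks. In *Proc. of IPSN*, 2004.

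[2] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.

[3] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *Proc. of FOCS*, 2004.

[4] S. Dobzinski and M. Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. In *Proc. of SODA*, 2006.

[5] H. Esfandiari and M. Hajiaghayi. Prophet secretary for matroids and XOS valuations: a separation at 1−1/e and a 0.6767 guarantee for i.i.d. weights. arXiv:2611.06891, 2026.

[6] M. M. Halldórsson and M. Szegedy. Lower bounds for on-line graph coloring. *Theoretical Computer Science*, 130, 1994.

[7] M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: greedy is optimal. In *Proc. of SODA*, 2013.

[8] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proc. of KDD*, 2003.

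[9] S. Khot, R. Lipton, E. Markakis, and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica*, 52, 2008.

[10] A. K. Lalani. Randomized online MAX-SAT cannot beat 3/4 even with full clause information. arXiv:2612.03234, 2026.

[11] L. Lovász, M. Saks, and W. T. Trotter. An on-line graph coloring algorithm with sublinear performance ratio. *Discrete Mathematics*, 75, 1989.

[12] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *Proc. of EC*, 2008.

[13] T. Sun, W. Chen, Z. Liu, Y. Wang, X. Sun, M. Zhang, and C.-Y. Lin. Participation maximization based on social influence in online discussion forums. Technical Report MSR-TR-2010-142, 2010. Also in *Proc. of ICWSM*, 2011.

[14] R. Udwani. Optimality of non-adaptive algorithms in online submodular welfare maximization with stochastic outcomes. arXiv:2403.18059, 2024.

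[15] R. Udwani and D. Wajc, 2026. Theorem 1.2, as cited in Section 9.3 of [5].

[16] S. Vishwanathan. Randomized online graph coloring. *Journal of Algorithms*, 13, 1992.

[17] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. In *Proc. of STOC*, 2008.

# APPENDIX

## A. PROOFS OF LEMMA 1 AND THEOREM 1

**Lemma 1.** Fix a thread. Declare each edge $(u,v)$ live with probability $w_{u,v}$, and draw in advance all visits in slots $2,\dots,K$. A user posts at its first visit that comes after a post by a live in-neighbor.

By induction on the slots, $v$ participates exactly when there is a live path $\tau,v_1,\dots,v_\ell=v$ and slots $1\le t_1<\dots<t_\ell$ such that each $v_i$ visits in slot $t_i$. Only $v_1$ can use slot 1.

So either $v$ participates whatever happens in slot 1, or it participates exactly when $V$ meets a set $A$ determined by the draws. Summing over $v$ and averaging over the draws proves the lemma. □

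**Theorem 1.** Fix a set $A$ with $d=|A\cap L|\ge1$. If thread $j$ is shown to $k_j$ of these $d$ users, then none of them visits it with probability $p^{d-k_j}q^{k_j}$. This expression is convex in the integer $k_j$, and $\sum_jk_j=dB$. Hence $A$ contributes at most $m\,w_AO_d$ to any fixed allocation.

Under random allocation it contributes exactly $m\,w_AR_d$. In particular $0<R_d\le O_d\le1$. Since $R_d\to1$, the minimum in (1) is attained, and $\rho\le1$. The term $mb$ is the same for all allocations, so summing over $A$ proves the guarantee.

Now let $\delta_1=0$ and let $g=m/B$ be an integer. Put $\nu=\mu^g$. Bernoulli's inequality gives $\nu\ge q$. For $k\ge1$,
$$\frac{R_{kg}}{O_{kg}}=\frac{1-\nu^k}{1-q^k}=\frac{1-\nu}{1-q}\cdot\frac{1+\nu+\dots+\nu^{k-1}}{1+q+\dots+q^{k-1}}\ge\frac{R_g}{O_g}.$$
Set $R_0=O_0=0$. Between consecutive multiples of $g$, the sequence $O_d$ is linear and $R_d$ is concave. Thus $R_d-(R_g/O_g)O_d\ge0$ for all $d$, and $\rho=R_g/O_g$, which is the stated value. □

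## B. PROOF OF THEOREM 2

### B.1 Proof of Lemma 2

Let $z_t(c)\in\mathbb Z_m$ be the label component of $\Delta_t(c)$. The *canonical walk* from address $x$ in layer $t$ follows the wiring as a token does, but always takes 0 as its fresh coordinate. Let $\mathrm{off}(t,x)$ be the sum of $z_{t'}(c')$ over the pairs (layer, block) that this walk visits, including the first.

Give the user in seat $(x,a)$ of layer $t$ the *color* $\chi=a+\mathrm{off}(t,x)$ and the sidebar $\{\chi,\chi+1,\dots,\chi+B-1\}$.

Consider two walks that start at the same address in the same layer. By induction, after $i\le h-1$ moves they are in the same layer and agree in their first $h-i$ coordinates. In particular they are in the same block and have the same destination.

Call a token *short* if it visits at most $h$ of the layers $1,\dots,T$. From any seat of a short token, its remaining walk and the canonical walk visit the same pairs (layer, block). So when a short token moves from $(t,x)$ to $(t',x')$ with $t'\ge1$,
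$$\mathrm{off}(t,x)=z_t(x_1)+\mathrm{off}(t',x').$$
Its label increases by $z_t(x_1)$, and by a further $B$ if it has just marked. Thus the color of its seat increases by $B$ after a mark and otherwise stays the same.

The marked seats of a short token therefore have colors $\chi,\chi+B,\dots,\chi+(d-1)B$ for some $\chi$. Their sidebars run through $dB$ consecutive residues modulo $m$, so they are spread as evenly as possible. The token is covered in an expected fraction $O_d$ of the threads.

It remains to bound the probability that a token is not short. Take a random token and a random wiring. The token's arrival at layer $t$ and its block there are independent of $\omega_t$, so its next layer has law $\lambda_t$ whatever its past. Hence it visits each layer $t$ independently with probability $\beta_t$. If $\ell$ is the number of layers it visits, then
$$\mathbb E[2^\ell]=\prod_{t\le T}(1+\beta_t)\le e^{d(1+\ln T)}=(eT)^d.$$
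By Markov's inequality, $\Pr[\ell>h]\le(eT)^d2^{-h}\le1/T$. This proves the lemma. □

### B.2 Proof of Lemma 3

Fix a thread $j$. Fix also the algorithm's coins and, for each layer, seat and thread, the uniform random variable that decides the first-slot visit. All of these are independent of $\omega$.

Let $Z_t(v)=1$ if the user in seat $v$ of layer $t$ does not visit thread $j$ in slot 1, and let $Z_t(v)=0$ otherwise. The logins up to the end of layer $t$ reveal only $\omega_{>t}$. So $Z_t$ is a function of $\omega_{>t}$, even though the algorithm observes visits.

Call a token *uncovered* as long as every seat it has marked has $Z=1$.

**Hybrid tokens.** For $0\le\ell\le T$, a token of *type $\ell$* ignores the wiring whenever it leaves a layer $t\le\ell$. Instead it privately draws its next layer from $\lambda_t$ and takes a uniform seat there. The values $Z$ remain those of the real run.

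Let $\pi_\ell$ be the probability, over the token's private choices only, that a token of type $\ell$ ends uncovered. Type 0 is the real token. We claim that for $1\le t\le T$,
$$\mathbb E_\omega|\pi_t-\pi_{t-1}|\le(d+1)\sqrt{T/Q}.\tag{2}$$

**Seats are uniform.** Fix $\omega$. Conditioned on reaching a given layer with a given counter, a real token has a uniform seat. This holds at the start, and it is preserved by each move. Indeed, given the counter, marking is independent of the seat, and the destination depends only on the block. Given the block and the marking decision, the vector $(x_2,\dots,x_h,a)$ is uniform in $H$. It remains uniform after a translation, and the new last coordinate is uniform too.

**Proof of (2).** Types $t$ and $t-1$ differ only in how they leave layer $t$. Let $\varphi(c,y,r)$ be the probability of the following event: after step 1 in layer $t$, the token is uncovered, is in block $c$, has counter $r$, and has $(x_2,\dots,x_h,a)=y\in H$. This number is a function of $\omega_{>t}$. By uniformity,
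$$0\le\varphi(c,y,r)\le\frac1{Q|H|}=\frac1N.$$

A token of type $t-1$ moves from layer $t$ to layer $t'$, uncovered, with counter $r$ and with $(x'_1,\dots,x'_{h-1},a')=y$, with probability
$$X(t',y,r)=\sum_{c\in\mathbb Z_Q}\mathbf 1[\theta_t(c)=t']\;\varphi\bigl(c,\,y-\Delta_t(c),\,r\bigr).$$
For type $t$, the corresponding probability is
$$\bar X(t',y,r)=\frac{\lambda_t(t')}{|H|}\sum_{c,\,y'}\varphi(c,y',r)=\mathbb E[X(t',y,r)\mid\omega_{>t}].$$

From the state $(t',y,r)$ onward the two types behave identically. They end uncovered with the same probability, which lies in $[0,1]$. That probability may depend on all of $\omega$, but for every $\omega$ we have
$$|\pi_t-\pi_{t-1}|\le\sum_{t',y,r}|X(t',y,r)-\bar X(t',y,r)|.$$

Given $\omega_{>t}$, the $Q$ summands of $X$ are independent, and each has second moment at most $\lambda_t(t')/N^2$. So $\mathbb E|X-\bar X|\le\sqrt{Q\lambda_t(t')}/N$. There are $d+1$ values of $r$, $N/Q$ values of $y$, and at most $T$ values of $t'$. By Cauchy–Schwarz,
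$$\mathbb E|\pi_t-\pi_{t-1}|\le\frac{d+1}{\sqrt Q}\sum_{t'}\sqrt{\lambda_t(t')}\le(d+1)\sqrt{T/Q}.$$
This is (2). Summing over $t$ and using $Q=T^5$ gives
$$\mathbb E\pi_0\ge\mathbb E\pi_T-(d+1)/T.$$

**The fully private token.** A token of type $T$ that has $r$ marks left when layer $t$ comes up marks a seat there with probability $\beta_t\cdot r/\min(t,d)=r/t$. This is sequential sampling of a uniform $d$-subset of the layers. Its seats in these layers are independent and uniform.

Let $\bar Z_j$ be the average of $Z$ over all seats of all layers. Sampling $d$ layers with replacement produces a repetition with probability at most $d(d-1)/(2T)$. Hence
$$\pi_T\ge\bar Z_j^{\,d}-\frac{d(d-1)}{2T}.$$

Now average over the fixed coins and over a uniform thread $j$. Every sidebar holds $B$ threads and is chosen before its owner's visits, so $\mathbb E\bar Z_j=\mu$. By Jensen's inequality, $\mathbb E\bar Z_j^{\,d}\ge\mu^d$. Therefore
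$$\mathbb E[\mathrm{cov}]=1-\mathbb E\pi_0\le R_d+\frac{d(d-1)/2+d+1}{T}\le R_d+\frac{2d^2}{T}.\qquad\square$$

### B.3 From coverage to participation

Every path of weight-1 edges from $\tau$ to a follower has exactly $K$ edges, and there are only $K$ slots with visits. So a follower participates exactly when three things happen:

- a user in one of its token's marked seats visits in slot 1;
- the relays visit in slots $2,\dots,K-1$, respectively;
- the follower visits in slot $K$.

The expected participation of followers is thus $C\cdot\mathbb E[\mathrm{cov}]$, where $C=mM|\mathcal E|\delta_2\cdots\delta_K$. The number of other users does not depend on $M$. Choose $M$ so large that they contribute at most $C/T$ in total.

Suppose an algorithm is $c$-competitive on this forum for $TN$ logins. Averaging over $\omega$ and applying Lemmas 2 and 3 gives
$$c\,(O_d-1/T)\le R_d+(2d^2+1)/T.$$
Hence $c\le\rho+O(1/T)$.

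Finally, $\log(TN)=\log(mT)+5h\log T=O(\log^2T)$. Given a large $n$, take the largest $T$ with $TN\le n$. Then $\log T=\Omega(\sqrt{\log n})$. The implied constants depend only on $m,B,\delta_1,\delta^*$. This proves the upper bound, and Theorem 1 gives the lower bound. □

## C. PROOF OF THEOREM 3

Put $\gamma=2^{-12J-17}$. For a fixed forum there are finitely many login sequences and finitely many deterministic online algorithms. By the minimax theorem, it suffices to find, for each distribution of login sequences, an online algorithm with
$$\mathbb E[\mathrm{ALG}]\ge(3/4+\gamma)\,\mathbb E[\mathrm{OPT}].$$
The term $b$ of Lemma 1 contributes equally to ALG and OPT, so we may drop it.

### C.1 Notation and the easy case

Let $\mathcal F_t$ be the information in the first $t$ logins. Encode the two threads as $\pm1$. Let $\sigma\in\{\pm1\}^n$ be an optimal allocation for the random sequence, indexed by login position and padded with $+1$.

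Independently of the sequence, draw a set $A$ with probability proportional to $w_A$. Let $i<j$ be the first two positions at which members of $A$ log in, with value $\infty$ if there is no such position. If all $w_A$ vanish or $\Pr[i<\infty]=0$, there is nothing to prove.

Write $\Pr^*$ and $\mathbb E^*$ for probability and expectation conditioned on $i<\infty$. After rescaling, the value of an allocation is the $\mathbb E^*$-expected number of distinct threads shown to members of $A$. In particular $\mathbb E[\mathrm{OPT}]\le2$.

The events $\{i=t\}$ and $\{j=t\}$ are determined by $A$ and $\mathcal F_t$, and $A$ is independent of the sequence. This gives the following fact.

> $(\ast)$ Under $\Pr^*$, given $A$ and the first $t$ logins with $t\ge i$, the login sequence has its original conditional law given $\mathcal F_t$.

Let $\varepsilon$ be the $\Pr^*$-probability that the following event *fails*: exactly two members of $A$ log in, and $\sigma_i\ne\sigma_j$.

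If $d$ members log in, random allocation shows them $2-2^{1-d}$ distinct threads in expectation. This is at least $3/4$ of the number that $\sigma$ shows them. When the event fails, it is larger by at least $1/4$, as the cases $d=1$, $d=2$ and $d\ge3$ show. So if $\varepsilon\ge8\gamma$, random allocation satisfies
$$\mathbb E[\mathrm{ALG}]\ge\tfrac34\,\mathbb E[\mathrm{OPT}]+2\gamma\ge(\tfrac34+\gamma)\,\mathbb E[\mathrm{OPT}].$$

From now on assume $\varepsilon<8\gamma$. Define
$$\alpha=2^{-4J-2},\qquad\Lambda=2^J,\qquad r_\ell=\alpha\,9^{\ell-J}\quad(0\le\ell\le J).$$
Then $\Lambda^J>n$ and $\varepsilon\le\alpha r_0\le\alpha$.

### C.2 A vector strategy with positive advantage

A *vector strategy* assigns to each login position $t$ an $\mathcal F_t$-measurable vector $x_t\in\mathbb R^n$ of norm at most 1. Its *advantage* is
$$-\mathbb E^*[\langle x_i,x_j\rangle;\ j<\infty].$$

**Lemma 4.** *Some vector strategy has advantage greater than $\alpha$.*

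PROOF. Suppose that every vector strategy has advantage at most $\alpha$.

A *signed position* is a pair $y=(z,\pm)$ with $z\in\{1,\dots,n\}$. We put $\sigma_y=\pm\sigma_z$ and write $-y$ for the pair with the opposite sign. Let
$$P_t(s,y)=\Pr[\sigma_s\ne\sigma_y\mid\mathcal F_t].$$
For each position $t$ at which a login occurs, define
$$D_\ell(t)=\{y:P_t(t,y)\le r_\ell\}.$$
This set contains $(t,+)$. Since $r_\ell<1/2$, it contains at most one sign of each position, so $|D_\ell(t)|\le n$.

Let $S_\ell$ be the set of login positions $t$ with $|D_\ell(t)|\ge\Lambda^\ell$, and put $f_\ell=\Pr^*[i\in S_\ell]$. Then $f_0=1$ and $f_J=0$. We will show that for $0\le\ell<J$,
$$f_{\ell+1}\ge f_\ell/8-3\alpha\Lambda.\tag{3}$$
Iterating (3) gives $f_J\ge8^{-J}-\frac{24}7\alpha\Lambda>8^{-J}-4\alpha\Lambda=0$, which is a contradiction.

**Step 1: opposite overlaps are small.** Let $Y_t$ consist of the $\Lambda^{\ell+1}$ members of $D_{\ell+1}(t)$ with the smallest values $P_t(t,y)$, or of all members if there are fewer. Break ties by a fixed rule. With $e_z$ the standard basis vectors, consider the strategy
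$$x_t=\Lambda^{-(\ell+1)/2}\sum_{(z,\pm)\in Y_t}\pm e_z.$$
It satisfies
$$\Lambda^{\ell+1}\langle x_i,x_j\rangle=|Y_i\cap Y_j|-|Y_i\cap(-Y_j)|.$$

If $\sigma_i\neq\sigma_j$, then every $y\in Y_i\cap Y_j$ has $\sigma_y\ne\sigma_i$ or $\sigma_y\ne\sigma_j$. By $(\ast)$, the expected number of $y\in Y_i$ with $\sigma_y\ne\sigma_i$ is at most $\alpha\Lambda^{\ell+1}$, and the same holds for $j$. Also $\Pr^*[j<\infty,\ \sigma_i=\sigma_j]\le\varepsilon\le\alpha$. Hence
$$\mathbb E^*[\,|Y_i\cap Y_j|;\ j<\infty]\le3\alpha\Lambda^{\ell+1}.$$
The advantage of $x$ is at most $\alpha$, so
$$\mathbb E^*[\,|Y_i\cap(-Y_j)|;\ j<\infty]\le4\alpha\Lambda^{\ell+1}.\tag{4}$$

**Step 2: the sets must grow.** Condition on $A$ and on the logins up to position $i$, and suppose that $i\in S_\ell$. Then $Y_i$ contains a set $W$ of exactly $\Lambda^\ell$ members of $D_\ell(i)$.

By $(\ast)$, for each $y\in W$ the process $(P_t(i,y))_{t\ge i}$ is a martingale that starts at a value at most $r_\ell$. Stop it at $j'=\min(j,n)$. Markov's inequality shows that $P_{j'}(i,y)>8r_\ell$ with probability at most $1/8$. By Markov's inequality again, with probability at least $3/4$, at least half of the members of $W$ satisfy $P_{j'}(i,y)\le8r_\ell$.

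We discard two further events. The first is $j=\infty$, which has $\Pr^*$-probability at most $\varepsilon\le\alpha$. The second is that $j<\infty$ and the conditional probability of $\sigma_i=\sigma_j$ at time $j$, namely $P_j(i,(j,-))$, exceeds $r_0$. By $(\ast)$ and Markov's inequality, this has $\Pr^*$-probability at most $\varepsilon/r_0\le\alpha$.

What remains is an event $G\subseteq\{i\in S_\ell,\ j<\infty\}$ with $\Pr^*[G]\ge\frac34f_\ell-2\alpha$. If $\sigma_j=\sigma_y$, then $\sigma_j=\sigma_i$ or $\sigma_i\ne\sigma_y$. So on $G$, at least $\Lambda^\ell/2$ members $y$ of $Y_i$ satisfy
$$P_j(j,-y)\le r_0+8r_\ell\le r_{\ell+1},$$
that is, $-y\in D_{\ell+1}(j)$.

If in addition $j\notin S_{\ell+1}$, then $Y_j=D_{\ell+1}(j)$, and so $|Y_i\cap(-Y_j)|\ge\Lambda^\ell/2$. By (4), this has probability at most $8\alpha\Lambda$. Therefore
$$\Pr{}^*[i\in S_\ell,\ j\in S_{\ell+1}]\ge\tfrac34f_\ell-2\alpha-8\alpha\Lambda.\tag{5}$$

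**Step 3: from second influencers to first influencers.** Consider the one-dimensional strategy
$$x'_t=\mathbf 1[t\in S_{\ell+1}]-\tfrac14\,\mathbf 1[t\in S_\ell].$$
Its advantage is at most $\alpha$. Expanding the product and dropping one nonpositive term gives
$$-\alpha\le\mathbb E^*[x'_ix'_j;\ j<\infty]\le f_{\ell+1}+\tfrac1{16}f_\ell-\tfrac14\Pr{}^*[i\in S_\ell,\ j\in S_{\ell+1}].$$
Substituting (5), we get
$$f_{\ell+1}\ge f_\ell/8-\alpha(3/2+2\Lambda).$$
Since $\Lambda\ge2$, this implies (3). □

### C.3 Rounding

Take the strategy of Lemma 4. Before the logins begin, draw a uniform vector $g\in\{\pm1\}^n$, and put $X_t=\langle g,x_t\rangle$. Over the choice of $g$,
$$\mathbb E X_t^2\le1,\qquad\mathbb E X_t^4\le3,\qquad\mathbb E X_sX_t=\langle x_s,x_t\rangle.$$

Let $\Gamma=8/\alpha$, and let $\widehat X_t$ be $X_t$ clipped to $[-\Gamma,\Gamma]$. Since $|X_t-\widehat X_t|\le X_t^2/\Gamma$, Cauchy–Schwarz gives
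$$\bigl|\mathbb E\widehat X_s\widehat X_t-\langle x_s,x_t\rangle\bigr|\le2\sqrt3/\Gamma<\alpha/2.$$

At login $t$, use a fresh coin to choose a thread $c_t\in\{\pm1\}$ with mean $\widehat X_t/\Gamma$. This is an online algorithm, and
$$-\mathbb E^*[c_ic_j;\ j<\infty]\ge\frac{\alpha}{2\Gamma^2}=\frac{\alpha^3}{128}=16\gamma.$$
Consequently
$$\mathbb E[\mathrm{ALG}]\ge1+\Pr{}^*[j<\infty,\ c_i\ne c_j]\ge1+\frac{1-\varepsilon+16\gamma}{2}\ge\frac32+4\gamma\ge\Bigl(\frac34+\gamma\Bigr)\mathbb E[\mathrm{OPT}].$$
This proves Theorem 3. □
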